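# A short convergence proof for corrected secant methods via nonmonotone curvilinear paths for equality constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of a corrected form of Zhu's global convergence theorem (2001) for secant methods with a nonmonotone curvilinear search. The theorem asserts that a Kuhn–Tucker residual has lower limit zero, and that no limit point is a local maximum of the $l_1$ merit function. Under Zhu's boundedness and rank assumptions, the second assertion follows from one directional derivative. The first is false as printed. We prove it for bounded Hessian approximations in two cases. In one, the multiplier is matched with the projection, and the residual uses the transposed projection. In the other, the algorithm and residual are unchanged, and the run has the descent property on which the original proof relies. The argument consists of one expansion and one upper limit. Three examples show why the corrections are needed.

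*MSC:* 90C30; 65K05

*Keywords:* Curvilinear paths; Nonmonotone search; Exact penalty function; Global convergence

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, $1\le m\le n$, be twice continuously differentiable. The problem under study is
$$\min f(x)\quad\text{s.t.}\quad c(x)=0. \tag{1.1}$$
Zhu [14] globalized the secant methods of Fontecilla [8] for (1.1). He combined preconditioned versions of the paths of Bulteau and Vial [3] with the nonmonotone rule of Grippo, Lampariello and Lucidi [10].

Write $g=\nabla f$, and let $A$ be the $n\times m$ matrix of constraint gradients. A subscript $k$ refers to the iterate $x_k$, a superscript $(i)$ denotes a component, and $\|\cdot\|$ is the Euclidean norm. Let $B_k$ be a symmetric Hessian approximation with pseudo-inverse $B_k^\dagger$, and put
$$G_k=A_k^TB_k^\dagger A_k,\qquad J_k^{\rm P}=A_k(A_k^TA_k)^{-1},\qquad J_k^{\rm S}=B_k^\dagger A_kG_k^\dagger .$$
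The orthogonal ($X={\rm P}$) and oblique ($X={\rm S}$) projections, and the multiplier estimates, are
$$\Pi_k^X=I-J_k^XA_k^T,\qquad \lambda_k^X=-(J_k^X)^Tg_k,\qquad \lambda_k^{\rm N}=\lambda_k^{\rm S}+G_k^\dagger c_k. \tag{1.2}$$
A method is specified by a multiplier $\lambda_k$ and a matrix $P_k$ from Table 1, together with either choice of $J_k\in\{J_k^{\rm P},J_k^{\rm S}\}$. The first three rows give the six algorithms of [14]. The last two are the corrected pairings proposed here.

**Table 1.** Multipliers and projections

| Method | $\lambda_k$ | $P_k$ |
|---|---|---|
| Alg 1, 2 | $\lambda_k^{\rm S}$ | $I$ |
| Alg 3, 4 | $\lambda_k^{\rm P}$ | $\Pi_k^{\rm S}$ |
| Alg 5, 6 | $\lambda_k^{\rm N}$ | $\Pi_k^{\rm P}$ |
| Matched, orthogonal | $\lambda_k^{\rm P}$ | $\Pi_k^{\rm P}$ |
| Matched, oblique | $\lambda_k^{\rm S}$ | $\Pi_k^{\rm S}$ |

Whenever $J_k^{\rm S}$ or $\Pi_k^{\rm S}$ is chosen, $G_k$ is understood to be nonsingular. This says precisely that $\Pi_k^{\rm S}$ projects onto the null space of $A_k^T$, as it is taken to do in [14]. Thus $A_k^TJ_k=I$.

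The main theorem of [14], Theorem 4.5, states under Assumptions A1–A3 (see Section 4) that
$$\liminf_{k\to\infty}\{\|P_kg_k\|+\|c_k\|\}=0, \tag{1.3}$$
and that no limit point of $\{x_k\}$ is a local maximum of the merit function.

Assertion (1.3) cannot be proved as printed. All six algorithms can cycle between two nonstationary points, even with exact positive definite Hessians (Example 5.1). The reason is that the descent property claimed in [14, Lemmas 2.1 and 2.2] can fail. Some restriction on the growth of $B_k$ is also needed (Example 5.2).

For bounded $B_k$, we prove (1.3) for every run that does have the descent property. For the matched methods we need no descent hypothesis, and we obtain (1.3) with $P_k^T$ in place of $P_k$. The transpose matters only in the oblique case, where it cannot be omitted (Example 5.3). The assertion on local maxima is proved for all the methods under A1–A3 alone.

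The proof in [14] follows [10]. It shows that the reference values decrease, tracks the indices attaining them, and works backwards from these indices to obtain $x_{k+1}-x_k\to0$. It then examines the last rejected trial step, and it uses the vanishing steps again to exclude local maxima. This scheme remains in use, for curve searches [7] and for abstract descent methods [13]. The simplified theory of Grapiglia and Sachs [9] still needs, for the maximum rule, that the function values and the reference values have the same limit. The shortest earlier route known to us is that of Dai [6] and of Birgin, Martínez and Raydan [2]; see also [5]. It shows by induction that maxima over successive blocks of iterations decrease, and it concerns stationarity only.

Our proof needs no monotonicity of the reference values, no induction, and no vanishing steps. If the residual stays away from zero, one fixed trial value passes the test at all late iterations, and an upper limit in the test gives a contradiction. Local maxima are excluded by the penalty rule alone, because increasing the violation of one constraint increases the merit function.

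The ingredients are classical. Descent for the $l_1$ function goes back to Han [11], and uniform lower bounds on Armijo steps are standard [5,9]. Passing to limits through a bounded delay is familiar from asynchronous iterations [1]. The comparison of penalty weights with multipliers underlies exact penalization [12].

Section 2 describes the paths and Section 3 the algorithms. Section 4 proves the theorem, and Section 5 contains the counterexamples.

## 2. Preconditional curvilinear paths

The only outside result we use is the Bunch–Parlett factorization [4]. For any symmetric $B_k$ it gives
$$E_kB_kE_k^T=L_kD_kL_k^T,$$
where $E_k$ is a permutation matrix, $D_k$ is block diagonal with blocks of order at most two, and $L_k$ is unit lower triangular with entries bounded by an absolute constant. Since $L_k^{-1}=\sum_{j<n}(I-L_k)^j$, there is a constant $\ell$, depending only on $n$, with $\|L_k\|,\|L_k^{-1}\|\le\ell$. Put
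$$S_k=E_k^TL_k^{-T},\qquad \phi_k=g_k+A_k\lambda_k,$$
so that $D_k=S_k^TB_kS_k$. For $0\le\tau<1/(1+\|D_k\|)$, both paths of [14] have the form
$$h_k(\tau)=-P_kS_kF(\tau,D_k)S_k^T\phi_k,\qquad v_k(\tau)=-\alpha(\tau)J_kc_k. \tag{2.1}$$

### 2.1. Preconditional optimal path

In matrix notation, formulas (2.6) and (2.7) of [14] correspond to
$$F(\tau,D)=\tau(I+\tau D)^{-1},\qquad \alpha(\tau)=\frac{\tau}{1+\tau}.$$

### 2.2. Preconditional modified gradient path

Let $t(\tau)=\tau/(1-\tau)$ for $\tau<1$, and $t(\tau)=\infty$ otherwise. Formulas (2.8) and (2.9) of [14] correspond to
$$F(\tau,D)=\int_0^{t(\tau)}e^{-\theta D}\,d\theta,\qquad \alpha(\tau)=1-e^{-t(\tau)}.$$

### 2.3. Properties of the paths

In both cases $\alpha$ is positive and nondecreasing on $(0,\infty]$, with $\alpha(\infty)=1$. If $B_k$ is positive definite, (2.1) holds for all $\tau$, and
$$h_k(\infty)=-P_kB_k^{-1}\phi_k. \tag{2.2}$$
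Otherwise the path may continue along an eigenvector, or cease to be defined, for larger $\tau$. Our proof allows any continuation.

Fix $b>0$. The functions $F$ and $\alpha$ are smooth near the compact set given by $\|D\|\le b$ and $0\le\tau\le\hat\tau:=1/(2+2b)$. At $\tau=0$ they vanish, and their $\tau$-derivatives are $I$ and $1$. Hence, uniformly on this set,
$$F(\tau,D)=\tau I+O(\tau^2),\qquad \alpha(\tau)=\tau+O(\tau^2). \tag{2.3}$$
In particular,
$$u_k:=h_k'(0)=-P_kS_kS_k^T\phi_k. \tag{2.4}$$

**Lemma 2.1.** *For a matched method, $A_k^Tu_k=0$ and $g_k^Tu_k\le-\ell^{-2}\|P_k^Tg_k\|^2$.*

**Proof.** By (1.2), $A_k^TP_k=0$ and $P_k^Tg_k=\phi_k$. The first identity gives $A_k^Tu_k=0$. The second gives $g_k^Tu_k=-\|L_k^{-1}E_k\phi_k\|^2\le-\ell^{-2}\|\phi_k\|^2$. □

## 3. Algorithms

The merit function is
$$\vartheta(x,\rho)=f(x)+\sum_{i=1}^m\rho^{(i)}|c^{(i)}(x)|,$$
and $D\vartheta(x,\rho;y)$ denotes its one-sided derivative in the direction $y$.

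*Initialization step.* Fix $\beta\in(0,\frac12)$, $\omega\in(0,1)$, $\kappa>0$ and an integer $M\ge0$. Select a method, a path, $x_0$, $B_0$ and a vector $\rho_{-1}>0$.

*Main step.* For $k=0,1,\dots$:

1. With $\Psi_k^{(i)}=\max\{|(\lambda_k^{\rm P})^{(i)}|,|(\lambda_k^{\rm S})^{(i)}|\}$, set
$$\rho_k^{(i)}=\begin{cases}\rho_{k-1}^{(i)}&\text{if }\rho_{k-1}^{(i)}\ge\Psi_k^{(i)}+\kappa,\\ \max\{\rho_{k-1}^{(i)},\Psi_k^{(i)}\}+\kappa&\text{otherwise.}\end{cases} \tag{3.1}$$

2. Form the path and add the correction step:
$$s_k(\tau)=h_k(\tau)+v_k(\tau),\qquad p_k(\tau)=s_k(\tau)-\alpha(\tau)J_k\,c(x_k+s_k(\tau)). \tag{3.2}$$

3. Put $\vartheta_k=\vartheta(x_k,\rho_k)$ and $\sigma_k=-D\vartheta(x_k,\rho_k;s_k'(0))$. Let $\tau_k$ be the first of the trial values $\infty,\omega^{-n},\omega^{-n+1},\dots$ at which $p_k(\tau)$ is defined and
$$\vartheta(x_k+p_k(\tau),\rho_k)\le\max_{0\le j\le\min\{k,M\}}\vartheta_{k-j}-\beta\alpha(\tau)\sigma_k. \tag{3.3}$$

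4. Set $x_{k+1}=x_k+p_k(\tau_k)$ and choose a symmetric matrix $B_{k+1}$.

**Remark 1.** The stopping test is omitted because we study infinite sequences. In [14, (3.2)] the modulus is printed outside the maximum defining $\Psi_k$. We place it inside, as estimates (4.5) and (5.15) of that paper require. We compute $D\vartheta$ from its definition, since formula (3.5) of [14] has a sign error in the multiplier term. These readings do not affect the examples of Section 5, whose iterates are feasible.

## 4. Convergence analysis

**Assumption A1.** The iterates lie in a compact set $\Omega$.

**Assumption A2.** $A(x)$ has rank $m$ at every $x\in\Omega$.

**Assumption A3.** The sequences $\{J_k^{\rm P}\}$ and $\{J_k^{\rm S}\}$ are bounded.

These are the assumptions of [14], except that A1 there also requires a convex $\Omega$ containing the intermediate points, and Lipschitz continuous Hessians. For the stationarity assertion we add one more.

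**Assumption A4.** The sequence $\{B_k\}$ is bounded.

For the choice $B_k=\nabla^2f(x_k)$ proposed in [14, Remark 3], A4 follows from A1.

By A1 and A3, the vectors $\Psi_k$ are bounded. In (3.1) a weight changes only when it is below $\sup_k\Psi_k^{(i)}+\kappa$, and it then grows by at least $\kappa$. So there is a vector $\bar\rho$ with
$$\Psi_k^{(i)}+\kappa\le\rho_k^{(i)}\le\bar\rho^{(i)}\ \text{ for all }k,i,\qquad \rho_k=\bar\rho\ \text{ for large }k. \tag{4.1}$$

**Lemma 4.1.** *Let A1–A4 hold, and let $A_k^Tu_k=0$ for all $k$. Then*
$$\sigma_k\ge-g_k^Tu_k+\kappa\|c_k\|, \tag{4.2}$$
*and there are $C,\hat\tau>0$, independent of $k$, such that*
$$\vartheta(x_k+p_k(\tau),\rho_k)\le\vartheta_k-\tau\sigma_k+C\tau^2\qquad(0\le\tau\le\hat\tau). \tag{4.3}$$

**Proof.** Put $b_k=\sum_i\rho_k^{(i)}|c_k^{(i)}|+g_k^TJ_kc_k$. Since $-J_k^Tg_k$ is $\lambda_k^{\rm P}$ or $\lambda_k^{\rm S}$, (4.1) gives $b_k\ge\kappa\|c_k\|$. The direction $s_k'(0)=u_k-J_kc_k$ satisfies $A_k^Ts_k'(0)=-c_k$. Hence $\sigma_k=-g_k^Tu_k+b_k$, which proves (4.2).

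The sequences $P_k,S_k,D_k,J_k,c_k$ and $\phi_k$ are bounded. (When $\lambda_k=\lambda_k^{\rm N}$, use $G_k^\dagger=(J_k^{\rm S})^TB_kJ_k^{\rm S}$.) Take $\hat\tau\le\frac12$ as in (2.3). Uniformly in $k$ and $\tau\le\hat\tau$, we have $s_k(\tau)=\tau(u_k-J_kc_k)+O(\tau^2)$, and so $c(x_k+s_k(\tau))=c_k+O(\tau)$. Then (3.2) gives
$$p_k(\tau)=\tau(u_k-2J_kc_k)+O(\tau^2).$$
All the points involved lie in a fixed ball, on which $f$ and $c$ have bounded first and second derivatives. Therefore
$$\begin{aligned}f(x_k+p_k(\tau))&=f_k+\tau g_k^Tu_k-2\tau g_k^TJ_kc_k+O(\tau^2),\\ c(x_k+p_k(\tau))&=(1-2\tau)c_k+O(\tau^2).\end{aligned}$$
Since $1-2\tau\ge0$, it follows that $\vartheta(x_k+p_k(\tau),\rho_k)=\vartheta_k-\tau(\sigma_k+b_k)+O(\tau^2)$. As $b_k\ge0$, this proves (4.3). □

**Theorem 4.2.** *Let $\{x_k\}$ be an infinite sequence generated by a method of Table 1, with either path and either $J_k$, and let A1–A3 hold.*

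(a) *If A4 holds and the method is matched, then*
$$\liminf_{k\to\infty}\{\|P_k^Tg_k\|+\|c_k\|\}=0.$$

(b) *If A4 holds and, for some $\gamma>0$ and all $k$,*
$$A_k^Tu_k=0,\qquad g_k^Tu_k\le-\gamma\|P_kg_k\|^2, \tag{4.4}$$
*then (1.3) holds.*

(c) *No limit point of $\{x_k\}$ is a local maximum of $\vartheta(\cdot,\rho)$ for any $\rho\ge\bar\rho$.*

Property (4.4), with $\gamma=1$, is claimed for every run in [14, Lemmas 2.1 and 2.2].

**Proof.** (a), (b). Let $r_k=P_k^Tg_k$ and $\gamma=\ell^{-2}$ in case (a), and let $r_k=P_kg_k$ in case (b). By Lemma 2.1 or (4.4), Lemma 4.1 applies and gives $\sigma_k\ge\gamma\|r_k\|^2+\kappa\|c_k\|$. If the conclusion fails, there is thus an $\varepsilon>0$ with $\sigma_k\ge\varepsilon$ for all large $k$.

Since $\beta<\frac12$ and $\alpha(\tau)/\tau\to1$ as $\tau\downarrow0$, we can fix a trial value $\bar\tau\le\hat\tau$ with $C\bar\tau\le\varepsilon/2$ and $\beta\alpha(\bar\tau)\le\bar\tau/2$. For large $k$, (4.3) gives
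$$\vartheta(x_k+p_k(\bar\tau),\rho_k)\le\vartheta_k-\tfrac12\bar\tau\sigma_k\le\vartheta_k-\beta\alpha(\bar\tau)\sigma_k .$$
So $\bar\tau$ passes the test (3.3), and $\tau_k\ge\bar\tau$. Because $\alpha$ is nondecreasing and $\rho_k$ is eventually constant,
$$\vartheta_{k+1}\le\max_{0\le j\le M}\vartheta_{k-j}-\beta\alpha(\bar\tau)\varepsilon\qquad\text{for all large }k.$$
The number $V=\limsup_k\vartheta_k$ is finite by A1 and (4.1). Taking upper limits yields $V\le V-\beta\alpha(\bar\tau)\varepsilon$, a contradiction.

(c) Let $x_*$ be a limit point, and let $e_1$ be the first unit vector of $\mathbb R^m$. By A2 we may define
$$y=\pm A_*(A_*^TA_*)^{-1}e_1,$$
with the sign chosen so that $\pm c^{(1)}(x_*)\ge0$. Then $A_*^Ty=\pm e_1$. In the direction $y$, the derivative of $|c^{(1)}|$ is therefore $1$, and that of every other $|c^{(i)}|$ is $0$.

Along a subsequence converging to $x_*$ we have $|(\lambda_k^{\rm P})^{(1)}|\to|g_*^Ty|$. Hence $|g_*^Ty|\le\bar\rho^{(1)}-\kappa$ by (4.1), and
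$$D\vartheta(x_*,\rho;y)=g_*^Ty+\rho^{(1)}\ge\kappa>0 .$$
So $x_*$ is not a local maximum. □

**Remark 2.** For a matched method the search in step 3 always ends. If $\sigma_k>0$, this follows from the expansion (4.3) at the single index $k$. If $\sigma_k=0$, then $\phi_k=0$ and $c_k=0$, so $x_k$ is a Kuhn–Tucker point and $p_k(\tau)=0$ for small $\tau$.

**Remark 3.** Matching need not change the full secant step. For positive definite $B_k$, the matrix $\Pi_k^{\rm S}B_k^{-1}$ is symmetric and annihilates $A_k$. By (2.2), Alg 1–4 and the matched oblique method then all have $h_k(\infty)=-\Pi_k^{\rm S}B_k^{-1}g_k$. Moreover, the proof uses the formula for $p_k(\tau)$ only when $\tau\le\hat\tau$. Part (a) therefore remains true if the first trial step is replaced by any vector, such as the full step of Alg 5 or 6, while $\sigma_k$ is kept.

## 5. Counterexamples

The examples have $n=2$ and $m=1$, and they apply to both paths and every $M$. In each, the data are $C^\infty$, the matrices $A_k,J_k^{\rm P},J_k^{\rm S}$ are constant, and all steps taken stay in a bounded segment of the feasible line. Thus A1–A3 hold even in the stronger form of [14].

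If $B_k$ is positive definite and $z$ spans the null space of $A_k^T$, then
$$\Pi_k^{\rm S}=\frac{zz^TB_k}{z^TB_kz}, \tag{5.1}$$
because both sides fix $z$ and annihilate $B_k^{-1}A_k$.

**Example 5.1** (*Alg 1–6 can cycle under A1–A4*). Let $c(x)=(2,1)x$, $z=(-1,2)^T$, $x_0=5z$ and
$$B=\begin{pmatrix}16&12\\12&10\end{pmatrix}=L\begin{pmatrix}16&0\\0&1\end{pmatrix}L^T,\qquad L=\begin{pmatrix}1&0\\3/4&1\end{pmatrix}.$$
This is the Bunch–Parlett factorization, since the largest entry of $B$ is its first diagonal entry. Let $f$ be an even $C^\infty$ function that agrees near $x_0$ with
$$q(x)=16z^T(x-x_0)+\tfrac12(x-x_0)^TB(x-x_0).$$
For instance, take $f(x)=(\chi q)(x)+(\chi q)(-x)$, where $\chi$ is a smooth cutoff equal to $1$ near $x_0$ and supported in the unit ball about $x_0$. Use $B_k=\nabla^2f(x_k)$, which is also the Hessian of the Lagrangian.

We have $c_0=0$, $g_0=16z$, $Bz=(8,8)^T$ and $z^TBz=8$. By (5.1), $(\Pi_0^{\rm S})^Tg_0=10Bz$. Consequently
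$$(\phi_0,\;P_0^Tg_0)=\begin{cases}(10Bz,\;16z)&\text{for Alg 1, 2, 5, 6},\\ (16z,\;10Bz)&\text{for Alg 3, 4}.\end{cases}$$
In every case (2.4) gives
$$g_0^Tu_0=-160\,(L^{-1}z)^T(L^{-1}Bz)=-160\,(-1,\tfrac{11}4)(8,2)^T=400.$$
The path thus starts uphill, and $\sigma_0\le-400$. By (2.2), $p_0(\infty)=-10z$ in every case. The point $x_0-10z=-x_0$ has the same merit value as $x_0$, so it passes (3.3). By symmetry, $x_k=(-1)^kx_0$ for all $k$. Hence $\|P_kg_k\|=16\sqrt5$, and (1.3) fails.

**Example 5.2** (*A4 cannot be dropped*). Write $x=(\xi,\eta)^T$. Take $f=\eta$, $c=\xi$, $x_0=0$ and $B_k=2^kI$. All multipliers vanish, all methods of Table 1 coincide, and (4.4) holds with $\gamma=1$.

Here $\sigma_k=1$ and $p_k(\tau)=(0,-\theta_k(\tau))^T$, where $0<\theta_k(\tau)\le2^{-k}$ for $\tau>0$ and $\theta_k'(0)=1$. Every search ends, and the iterates stay in $\{0\}\times[-2,0]$. Yet $\|P_kg_k\|=\|P_k^Tg_k\|=1$ for all $k$.

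**Example 5.3** (*The transpose cannot be dropped*). Apply the matched oblique method with
$$f=\xi+\tfrac12\eta^2,\qquad c=\xi,\qquad B_k=\begin{pmatrix}4&2\\2&2\end{pmatrix},\qquad \beta=0.1,\qquad x_0=(0,1)^T.$$
At $x_k=(0,\eta)^T$, formula (5.1) gives $P_kg_k=(0,1+\eta)^T$ and $\phi_k=P_k^Tg_k=(\eta,\eta)^T$. Hence $\sigma_k=\|L_k^{-1}\phi_k\|^2=5\eta^2/4$.

The full step halves $\eta$ and lowers the merit function by $3\eta^2/8\ge\beta\sigma_k$, so it is accepted. Thus $x_k=(0,2^{-k})^T$ converges to the solution and $P_k^Tg_k\to0$, whereas $\|P_kg_k\|\to1$.
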